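# The Exact Price of Pooling in Conformal Selection for Hierarchical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When candidates come from several groups, the simplest way to compute a conformal rank is to pool the groups. Pooling can be invalid under hierarchical exchangeability, and current online selection methods avoid it at the cost of much smaller e-values. In this work, we determine how invalid it can be. For arbitrary fixed group sizes $n_1,\dots,n_K$, where the first group includes the candidate, we prove that the pooled rank satisfies

$$
\mathbb P(R^{\rm pool}\le r)\le \frac r{n_1}\int_0^1\prod_{k=2}^K\Bigl(1-u\min\Bigl\{\frac{n_k}{n_1},1\Bigr\}\Bigr)\,du .
$$

The constant is attained when the candidate's group is the largest or the smallest, and it is always optimal within a factor $e/(e-1)$. For a candidate in the largest group, pooling inflates the error probability by a factor of at most $1.2984\ldots$. This factor is sharp at every level up to $0.35$, even for hierarchical i.i.d. data. The inequality yields pooled e-values for online selection with finite-sample false discovery rate control. In the two attained cases, it also gives the exact sample-size condition for a finite distribution-free prediction bound.

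## 1 Introduction

Candidates are often screened against labeled observations that were collected in groups. The group sizes are usually unequal:

- In *multi-site studies*, a coordinating hospital may hold many more records than its partners.
- In *drug screening*, some targets have been assayed far more often than others.
- In *streams with feedback*, each released label enlarges one group, so even a balanced design does not stay balanced.

We ask what happens if the analyst ignores the groups and ranks a candidate against all labeled observations.

Conformal selection (Jin and Candès, 2023) converts such ranks into selections with false discovery rate (FDR) control when the data are exchangeable. Lee and Ren (2025) extended it to candidates from new groups. Sun et al. (2026) introduced Online Hierarchical Selection (OHS), which averages a within-group e-value and a between-group e-value. They also gave experiments in which pooling violates the FDR target, and concluded that ungrouped methods should be avoided. Avoiding them is costly. In their main simulation, 20,000 calibration points are spread over 400 groups, yet neither e-value can exceed 400. Their experiments leave open which allocations make pooling dangerous, and by how much.

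Work on hierarchical prediction does not settle this question. The methods of Dunn et al. (2023) for an observed group need about $1/\alpha$ observations from that group. Lee et al. (2023) and Dobriban and Yu (2025) use all groups, but require the groups to be exchangeable together with their sizes. The closest work is Mallick et al. (2026), who allow a fixed initial sample from the test group. They assume exchangeable reference sizes and calibrate only on groups larger than that sample. If there is no such group, their method reduces to within-group calibration. The fixed-weight bounds of Barber et al. (2023) apply to any allocation, but involve unknown total variation distances.

In this paper, we bound the distribution of the pooled rank for every fixed allocation. The bound says that the rank becomes a valid p-value when divided by an explicit *effective calibration size* $N^*$. It also allows the other groups to be down-weighted, which connects within-group and pooled calibration. We use it to construct e-values for online selection, with or without feedback. In the design above, their maximum value is at least 20,000.

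Theoretically, we show that $N^*$ cannot be increased when the candidate's group is the largest or the smallest, and can never be increased by more than a factor $e/(e-1)$. It follows that severe failures of pooling require groups larger than the candidate's own. Smaller groups, however numerous and heterogeneous, inflate the error probability by at most the sharp factor

$$
\kappa=\max_{\lambda>0}\frac{(1+\lambda)(1-e^{-\lambda})}{\lambda}=1.2984\ldots \tag{1}
$$

The maximizer $\lambda_*\approx1.7933$ is the positive root of $e^\lambda=1+\lambda+\lambda^2$.

Section 2 states the problem and assumptions. Section 3 presents the inequality, its sharpness and the selection procedure. Section 4 treats prediction bounds and group-specific scores. Section 5 evaluates the bounds for several designs, and Section 6 discusses their limits. The proofs are in the appendices.

## 2 Problem Setup

We use the setting of Sun et al. (2026). Observation $i$ has features $X_i$, response $Y_i$ and group $L_i\in[K]=\{1,\dots,K\}$. Indices $i\le0$ are calibration data, and candidates arrive at times $t=1,\dots,T$. For a fixed threshold function $c$, let $\theta_i=\mathbf 1\{Y_i\ge c(X_i)\}$, and call observation $i$ *null* if $\theta_i=0$. A fixed real-valued score $\widehat V_i=\widehat V(X_i)$ is small for promising candidates.

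The *references* at time $t$ are the earlier observations whose labels have been released. This covers absent, immediate and delayed feedback. For a selection set $\mathcal R_t\subseteq[t]$, let

$$
\operatorname{FDP}(t)=\frac{\sum_{i\in\mathcal R_t}(1-\theta_i)}{|\mathcal R_t|\vee1},\qquad \operatorname{FDR}(t)=\mathbb E[\operatorname{FDP}(t)].
$$

An *e-value* for candidate $t$ is a statistic $E_t\ge0$ with $\mathbb E[E_t(1-\theta_t)]\le1$.

### 2.1 Hierarchical Data with Fixed Group Sizes

An array is *hierarchically exchangeable* if its law is unchanged by permuting the rows and by permuting the entries of any one row. It is *hierarchical i.i.d.* if the rows have i.i.d. random distributions, from which their entries are drawn independently.

**Assumption 1 (Hierarchical exchangeability).** The $j$-th observation from group $k$ is entry $(k,j)$ of a hierarchically exchangeable $K\times M$ array, where $M$ is at least the largest number of observations taken from one group.

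**Assumption 2 (Independent schedule).** The group labels and the label release times are independent of this array.

The model of Sun et al. takes this form after its blocks are truncated to a common length. We condition on the schedule throughout, so all group sizes are fixed.

Consider one candidate and relabel its group as group 1. Let $n_1\ge1$ count the references in that group *plus the candidate*. Let $n_k\ge0$ count the references in group $k\ge2$. Write $\mathbf n=(n_1,\dots,n_K)$ and $N=\sum_kn_k$, and let $K_+$ be the number of nonempty groups.

Let $(S_{k,j})$ be a hierarchically exchangeable array of scores in $\mathbb R\cup\{+\infty\}$, with the candidate at position $(1,n_1)$. The pooled rank and p-value are

$$
R^{\rm pool}=\sum_{k=1}^K\sum_{j\le n_k}\mathbf 1\{S_{k,j}\le S_{1,n_1}\},\qquad p^{\rm pool}=\frac{R^{\rm pool}}N .
$$

The *price of pooling* is

$$
\Gamma(\mathbf n)=\sup\ \sup_{0<a\le1}\frac{\mathbb P(p^{\rm pool}\le a)}a,
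$$

where the outer supremum is over hierarchically exchangeable arrays with at least $\max_kn_k$ columns. It is the smallest multiplier that makes $p^{\rm pool}$ a valid p-value.

## 3 Methodology

Section 3.1 states the rank inequality, Section 3.2 establishes its sharpness, and Section 3.3 applies it to online selection.

### 3.1 A Rank Inequality for Unequal Groups

Fix weights $\omega_1=1$ and $\omega_2,\dots,\omega_K\in[0,1]$. Retain $m_k=\min\{n_k,n_1\}$ observations from group $k$, and define the weighted rank and its maximum value by

$$
R=\sum_{k=1}^K\omega_k\sum_{j\le m_k}\mathbf 1\{S_{k,j}\le S_{1,n_1}\},\qquad \widetilde N=\sum_{k=1}^K\omega_km_k. \tag{2}
$$

With unit weights, $R\le R^{\rm pool}$, with equality if group 1 is a largest group. The effective calibration size is

$$
N^*=\frac{n_1}{\displaystyle\int_0^1\prod_{k=2}^K(1-u\beta_k)\,du},\qquad \beta_k=\frac{\omega_km_k}{n_1}. \tag{3}
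$$

**Theorem 3.1 (Rank inequality).** For every hierarchically exchangeable score array and every real $r\ge0$,

$$
\mathbb P(R\le r)\le \frac r{N^*}.
$$

Setting $\omega_k=0$ for $k\ge2$ recovers the within-group conformal p-value. Unit weights with $n_1=1$ recover the subsampling p-value of Dunn et al. (2023). For unequal $m_k$, the retained observations are not symmetric, so the usual argument does not apply. We instead read the array in increasing order and construct a potential whose decrease at each entry bounds that entry's contribution to $\mathbb P(R\le r)$.

The integral in (3) is the chance that a claimant wins an item awarded uniformly at random, when each rival $k$ claims it independently with probability $\beta_k$. Such quantities are familiar from contention resolution (Feige and Vondrák, 2010).

**Proposition 3.2 (Effective calibration size).** We have

$$
\max\{n_1,\ \widetilde N-n_1,\ \widetilde N/\kappa\}\le N^*\le\widetilde N .
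$$

With unit weights, we also have $N^*\ge K_+$.

Thus the correction always keeps at least 77% of the retained sample size. By comparison, restoring symmetry through equal-sized subsamples can lose an unbounded factor. For $n_k=\lfloor n/k\rfloor$ and $K=n$, any such subsample has at most $n$ points, while $N^*$ with unit weights is of order $n\log n$.

### 3.2 The Price of Pooling

All weights in this subsection equal one.

**Theorem 3.3 (Worst-case inflation).**

**(a)** For every allocation,

$$
\max\Bigl\{(1-e^{-1})\frac N{N^*},\ \frac N{K_+n_1}\Bigr\}\le\Gamma(\mathbf n)\le\frac N{N^*}.
$$

Some hierarchical i.i.d. array has $\mathbb P(R^{\rm pool}=1)\ge(1-e^{-1})/N^*$.

**(b)** If group 1 is a largest or a smallest nonempty group, some hierarchically exchangeable array has $\mathbb P(R^{\rm pool}=1)=1/N^*$. Hence $\Gamma(\mathbf n)=N/N^*$.

**(c)** Fix $K$, a set $\mathcal L\subseteq\{2,\dots,K\}$ and $\beta\in(0,1)$. Let $n_1\to\infty$, with $n_k\ge n_1$ for $k\in\mathcal L$ and $n_k/n_1\to\beta$ for all other $k\ge2$. Then, for each $\rho\in(0,1]$,

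$$
\frac{\sup\mathbb P(R^{\rm pool}\le\rho n_1)}{\rho n_1/N^*}\longrightarrow1 .
$$

**(d)** We have $\Gamma(\mathbf n)=1$ if and only if all nonempty groups have the same size.

For two nonempty groups, part (b) is a complete answer. With $b=n_2/n_1$, the price is $(1+b)(1-b/2)$ for $b\le1$ and $(1+b)/2$ for $b\ge1$. The first expression is at most $9/8$, while the second is unbounded. The next theorem replaces $9/8$ by the sharp constant for any number of groups.

**Theorem 3.4 (Universal constant).** If group 1 is a largest group, then

$$
\mathbb P(p^{\rm pool}\le a)\le\kappa a\qquad\text{for all }a\in[0,1].
$$

For each $0<a\le1/(1+\lambda_*)\approx0.358$, the supremum of the left side over such allocations and over hierarchical i.i.d. arrays equals $\kappa a$.

### 3.3 Pooled Online Selection

**Pooled e-values.** At time $t$, compute the sizes $m_k$ and the quantities $\widetilde N_t,N_t^*$ from the current references. Keep all references in the candidate's group. From each other group $k$, independently keep a uniformly random subset of $m_k$ references. Let $\mathcal C_t$ be the retained set, and define

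$$
\widehat R_t=1+\sum_{i\in\mathcal C_t}\omega_{L_i}(1-\theta_i)\mathbf 1\{\widehat V_i\le\widehat V_t\},\qquad
E_t=\frac{N_t^*}{r_t}\,\mathbb P(\widehat R_t\le r_t\mid\text{data}). \tag{4}
$$

The cutoff $r_t\ge1$ and the weights may depend on the schedule only. The conditional probability averages over the subsets, following Ren and Barber (2024) and Sun et al. (2026). With unit weights, it is obtained by convolving hypergeometric distributions.

**Selection rule.** Fix $\alpha\in(0,1)$ and $\gamma_t\ge0$ with $\sum_t\gamma_t\le1$. Online e-BH (Fischer et al., 2026) selects the largest set $\mathcal R_t\subseteq[t]$ satisfying

$$
\alpha\gamma_iE_i|\mathcal R_t|\ge1\qquad\text{for all }i\in\mathcal R_t. \tag{5}
$$

For immediate decisions, e-LOND (Xu and Ramdas, 2024) selects $t$ when $\alpha\gamma_tE_t(|\mathcal R_{t-1}|+1)\ge1$. Its selection sets also satisfy (5).

> **Algorithm 1: Pooled online selection**
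>
> **Input:** calibration data, score $\widehat V$, level $\alpha$, weights, cutoffs $(r_t)$ and spending sequence $(\gamma_t)$.
>
> For $t=1,\dots,T$:
>
> 1. Observe $(X_t,L_t)$ and count the references in each group.
> 2. Compute $N_t^*$ by (3) and $E_t$ by (4).
> 3. Update $\mathcal R_t$ by online e-BH or e-LOND.
> 4. Add observations with newly released labels to the references.
>
> **Output:** $\mathcal R_1,\dots,\mathcal R_T$.

**Theorem 3.5 (FDR control).** Under Assumptions 1–2, each $E_t$ is an e-value, and Algorithm 1 satisfies $\mathbb E[\max_{t\le T}\operatorname{FDP}(t)]\le\alpha$. If $N_t^*$ is replaced by the uncorrected size $\widetilde N_t$, the bound is $\kappa\alpha$. For $\alpha\le1/(1+\lambda_*)$, the latter bound cannot be improved uniformly over designs.

**Remark 3.6 (Largest attainable evidence).** Use unit weights and $r_t=1$. A candidate that scores below every null reference then receives $E_t=N^*_t$. The OHS e-values are at most $\max\{n_1,K_+\}$, which never exceeds $N^*_t$.

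Now consider any nonnegative statistic of the $N$ scores with mean at most one under every hierarchically exchangeable array. If it is at least $B$ whenever $R^{\rm pool}=1$, then $B\,\mathbb P(R^{\rm pool}=1)\le1$. Theorem 3.3 gives $B\le N^*$ in the cases of part (b), and $B\le N^*/(1-e^{-1})$ for every allocation.

## 4 Extensions

### 4.1 Prediction for an Observed Group

Suppose the scores are real and we want an upper prediction bound for $S_{1,n_1}$ with coverage $1-\alpha$. For exchangeable data, a nonrandomized bound that is always finite exists exactly when $\alpha N\ge1$. Under hierarchical exchangeability, $N^*$ takes the place of $N$.

**Proposition 4.1 (Finite prediction bounds).** Use unit weights and let $\alpha\in(0,1)$.

**(a)** If $\alpha N^*\ge1$, let $\widehat q$ be the $\lfloor\alpha N^*\rfloor$-th largest retained reference score. Then $\mathbb P(S_{1,n_1}\le\widehat q)\ge1-\alpha$. If there are almost surely no ties, this probability is at most $1-\alpha+(\widetilde N-N^*+1)/N^*$.

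**(b)** Suppose that $\alpha N^*<1$ and that group 1 is a largest or a smallest nonempty group. Then no real-valued function of the reference scores has coverage at least $1-\alpha$ for all hierarchically exchangeable arrays.

### 4.2 Group-specific Scores

Large group offsets can make a pooled rank uninformative. Sun et al. (2026) and Mallick et al. (2026) address this by centering each group with a few of its own observations. The same device applies here.

Fix $h$ no larger than the number of references in the candidate's group, and drop groups with fewer than $h$ references. Use one common rule to fit a score on the first $h$ references of each remaining group, and then discard those references. Permuting the remaining entries of a row leaves its fit unchanged. Permuting the rows moves each fit with its row. The resulting score array is therefore hierarchically exchangeable, and the validity guarantees above hold with sizes $n_k-h$.

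## 5 Numerical Illustrations

Table 1 evaluates (3) and Theorem 3.3 with unit weights. No simulation is involved. The first four rows use calibration allocations from Sun et al. (2026).

**Table 1.** The price of pooling. The notation $a\times b$ means $a$ groups of size $b$.

| Design | $n_1$ | Other groups | $N$ | $N^*$ | $\Gamma(\mathbf n)$ |
|---|---|---|---|---|---|
| Main simulation | 51 | $399\times50$ | 20,001 | 20,000.0 | 1.00005 |
| Stress test, candidate in a small group | 101 | 19,100 and $8\times100$ | 20,001 | 1,001.1 | 19.80 to 19.98 |
| Stress test, candidate in the large group | 19,101 | $9\times100$ | 20,001 | 19,555.3 | 1.023 |
| Two air-quality stations | 201 | 600 | 801 | 402 | 1.993 |
| One hub and many sites | 1,000 | $18\times100$ | 2,800 | 2,196.7 | 1.275 |
| Small study | 6 | $5\times3$ | 21 | 18.3 | 1.148 |

The first three rows have the same total size but very different prices. The stress test of Sun et al. draws its candidates from the small groups, where the pooled p-value can be wrong by a factor of almost 20.

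In contrast, any design with $m\ge1$ references per group has

$$
N^*=\frac{Km}{1-(m+1)^{-K}}>N-1 .
$$

The correction then costs less than one observation.

In the last row, the candidate's group has only five references, and there are only five other groups. Proposition 4.1 still gives a finite 90% prediction bound. It also rules out an always finite 95% bound, although one would exist for 21 exchangeable observations.

## 6 Discussion

The worst-case error of a pooled conformal rank is governed by the integral (3). Once larger groups are subsampled to the size of the candidate's group, the correction needed for validity is at most $\kappa$.

The results have three limits:

1. When the candidate's group has intermediate size, we determine $\Gamma(\mathbf n)$ in general only within the bounds of Theorem 3.3(a).
2. The exact extremal array for a largest group has $n_1$ columns and need not extend to longer rows. The examples for Theorem 3.3(c), Theorem 3.4 and the factor $1-e^{-1}$ do extend indefinitely.
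3. Larger attainable evidence does not imply greater power under every distribution. Within-group ranks may be preferable when offsets are large. Any fixed convex combination of (4) and an OHS e-value remains an e-value.

Natural next steps are the exact price for intermediate sizes and an analogue for hierarchies with more levels.

## Appendix A. Proofs for the Pooled Rank

The *symmetrization* of an array permutes its rows uniformly and, independently, permutes the entries of each row uniformly. The result is hierarchically exchangeable. Symmetrizing a hierarchically exchangeable array does not change its law.

Write $I=n_1/N^*$ for the integral in (3), and note that $\beta_1=1$. For a uniformly random ordering of the groups,

$$
\mathbb E\Bigl[\prod_{k\text{ before }1}(1-\beta_k)\Bigr]=I. \tag{A.1}
$$

To see this, order the groups by i.i.d. uniform variables on $[0,1]$. Given that the variable of group 1 equals $u$, the other groups contribute independent factors with means $1-u\beta_k$.

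### A.1 Proof of Theorem 3.1

**Step 1: Reduction to a lattice path.** Put $n=n_1$ and keep the first $n$ columns. Breaking ties with i.i.d. continuous marks preserves hierarchical exchangeability and can only decrease $R$. By symmetrizing and then conditioning on the original array, it suffices to treat the symmetrization of a fixed $K\times n$ array with distinct entries.

Sort each row of this fixed array increasingly. The retained data can then be generated as follows:

- A uniform permutation $\sigma$ assigns row $i$ to group $\sigma(i)$.
- Given $\sigma$, the retained positions $A_i\subseteq[n]$ are independent uniform subsets of sizes $m_{\sigma(i)}$.
- The candidate occupies an independent uniform position in row $\sigma^{-1}(1)$, which is retained in full.

For $x\in\{0,\dots,n\}^K$, define

$$
H(x)=\sum_{i=1}^K\omega_{\sigma(i)}\,|A_i\cap[x_i]|,\qquad [0]=\varnothing.
$$

Let $i_s$ be the row containing the $s$-th smallest entry of the fixed array. Set $x^0=0$ and $x^s=x^{s-1}+\mathbf e_{i_s}$, where $\mathbf e_i$ is the $i$-th unit vector. This path is deterministic. If the $s$-th smallest entry is the candidate, then $R=1+H(x^{s-1})$. Hence

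$$
n\,\mathbb P(R\le r)=\sum_{s=1}^{Kn}\mathbb P\bigl(\sigma(i_s)=1,\ H(x^{s-1})\le r-1\bigr). \tag{A.2}
$$

**Step 2: The potential.** Call a total order $\prec$ on the rows *compatible* with $x$ if $x_j<x_l$ implies $j\prec l$. For such an order, define

$$
W(\sigma)=\prod_{l\prec\sigma^{-1}(1)}(1-\beta_{\sigma(l)}),\qquad
\Phi(x)=\mathbb E\bigl[(r-H(x))_+\,W(\sigma)\bigr].
$$

Two compatible orders differ only by a relabeling of rows with equal coordinates of $x$. Since the pairs $(\sigma(i),A_i)$, $i\in[K]$, are exchangeable, $\Phi(x)$ does not depend on the chosen order. Moreover, $\Phi\ge0$, and $\Phi(0)=rI$ by (A.1).

We claim that, whenever $x_i<n$,

$$
\Phi(x)-\Phi(x+\mathbf e_i)\ \ge\ \mathbb P\bigl(\sigma(i)=1,\ H(x)\le r-1\bigr). \tag{A.3}
$$

Choose an order compatible with $x$ in which $i$ is last among the rows $j$ with $x_j=x_i$. This order is also compatible with $x+\mathbf e_i$, so both potentials can be computed with the same $W$.

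Passing from $x$ to $x+\mathbf e_i$ increases $H$ by $\omega_{\sigma(i)}\mathbf 1\{x_i+1\in A_i\}$, which lies in $[0,1]$. On the event $H(x)\le r-1$, the quantity $(r-H)_+$ decreases by exactly this amount. Elsewhere it does not increase. Therefore

$$
\Phi(x)-\Phi(x+\mathbf e_i)\ge\frac1{K!}\sum_\tau W(\tau)q(\tau), \tag{A.4}
$$

where the sum is over permutations of $[K]$ and

$$
q(\tau)=\omega_{\tau(i)}\,\mathbb P\bigl(x_i+1\in A_i,\ H(x)\le r-1\mid\sigma=\tau\bigr).
$$

**Step 3: Exchanging two rows.** Fix $\tau$ with $\tau(i)=1$. For $j\preceq i$, let $\tau^j$ be obtained by exchanging the values of $\tau$ at $i$ and $j$. Rows preceding $j$ are unaffected, so

$$
W(\tau^j)=\prod_{l\prec j}(1-\beta_{\tau(l)}). \tag{A.5}
$$

We show that

$$
q(\tau^j)\ge\beta_{\tau(j)}\,q(\tau). \tag{A.6}
$$

This is immediate if $j=i$ or $\beta_{\tau(j)}=0$. Otherwise, put $k=\tau(j)$, and note that $x_j\le x_i$ and $m_k\ge1$.

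Let $G$ be the contribution to $H(x)$ from rows other than $i$ and $j$. It has the same conditional law under $\tau$ and $\tau^j$. Independently of $G$, let $A$ be a uniform $m_k$-subset of $[n]$, and let $A'$ be a uniform $m_k$-subset containing $x_i+1$. Since $\omega_k\mathbb P(x_i+1\in A)=\beta_k$,

$$
\begin{aligned}
q(\tau)&=\mathbb P\bigl(x_i+\omega_k|A\cap[x_j]|+G\le r-1\bigr),\\
q(\tau^j)&=\beta_k\,\mathbb P\bigl(x_j+\omega_k|A'\cap[x_i]|+G\le r-1\bigr).
\end{aligned}
$$

Couple the two sets as follows. If $x_i+1\in A$, take $A'=A$. Otherwise, replace a uniformly chosen element of $A$ by $x_i+1$. The law of $A'$ is invariant under permutations of $[n]$ that fix $x_i+1$, so it is the required uniform law. Under this coupling,

$$
|A'\cap[x_i]|\le|A\cap[x_i]|\le|A\cap[x_j]|+x_i-x_j .
$$

Using $\omega_k\le1$ and $x_j\le x_i$, we obtain

$$
x_j+\omega_k|A'\cap[x_i]|\le x_i+\omega_k|A\cap[x_j]| .
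$$

This proves (A.6).

**Step 4: Telescoping.** The map $(\tau,j)\mapsto\tau^j$ is injective, because $j$ is the row that $\tau^j$ assigns to group 1. All terms in (A.4) are nonnegative. Thus (A.5) and (A.6) give

$$
\Phi(x)-\Phi(x+\mathbf e_i)\ge\frac1{K!}\sum_{\tau:\tau(i)=1}q(\tau)\sum_{j\preceq i}\beta_{\tau(j)}\prod_{l\prec j}(1-\beta_{\tau(l)}).
$$

The inner sum equals $1-\prod_{l\preceq i}(1-\beta_{\tau(l)})$, which is 1 because $\beta_{\tau(i)}=1$. When $\tau(i)=1$, we have $q(\tau)=\mathbb P(H(x)\le r-1\mid\sigma=\tau)$. This proves (A.3).

Summing (A.3) along the path in (A.2) yields

$$
n\,\mathbb P(R\le r)\le\Phi(x^0)-\Phi(x^{Kn})\le rI. \qquad\blacksquare
$$

### A.2 Proof of Proposition 3.2

Let $B$ be a sum of independent Bernoulli variables with means $\beta_2,\dots,\beta_K$. Put $\lambda=\mathbb E B$, so that $\widetilde N=n_1(1+\lambda)$. By Jensen's inequality,

$$
I=\int_0^1\mathbb E[(1-u)^B]\,du=\mathbb E\frac1{1+B}\ge\frac1{1+\lambda}.
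$$

Hence $N^*\le\widetilde N$. Also $I\le1$, which gives $N^*\ge n_1$ and settles the case $\lambda=0$. For $\lambda>0$,

$$
I\le\int_0^1e^{-\lambda u}\,du=\frac{1-e^{-\lambda}}\lambda\le\min\Bigl\{\frac1\lambda,\frac\kappa{1+\lambda}\Bigr\}.
$$

Thus $N^*\ge\widetilde N-n_1$ and $N^*\ge\widetilde N/\kappa$.

With unit weights, each nonempty group has $\beta_k\ge1/n_1$. Therefore $I\le\int_0^1(1-u/n_1)^{K_+-1}du\le n_1/K_+$. $\blacksquare$

### A.3 Proof of Theorem 3.3

**Part (a).** Since $R\le R^{\rm pool}$, Theorem 3.1 gives the upper bound. For the lower bounds, we use $\Gamma(\mathbf n)\ge N\,\mathbb P(R^{\rm pool}=1)$.

Let $M=\max_kn_k$ and symmetrize the $K\times M$ array

$$
s_{i,j}=(i-1)M+j, \tag{A.7}
$$

whose rows occupy disjoint intervals. The candidate has rank one exactly when its group is the lowest nonempty group and it is the smallest of that group's $n_1$ observations. This has probability $1/(K_+n_1)$.

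For the other lower bound, let $U_k$ and $\xi_{k,j}$ be independent uniform variables on $[0,1]$, and fix $\varepsilon\in(0,1)$. Independently declare each entry *low* with probability $1/n_1$. A low entry in row $k$ equals $U_k+\varepsilon\xi_{k,j}$, and every other entry equals 3. This array is hierarchical i.i.d.

The probability $b_k$ that group $k$ has a low entry among its first $n_k$ satisfies

$$
b_k\le\min\{1,n_k/n_1\}=\beta_k,\qquad b_1=1-(1-1/n_1)^{n_1}>1-e^{-1}.
$$

Let $D$ be the event that the candidate is low, that it is the smallest of the $n_1$ observations in group 1, and that no group with $U_k<U_1$ has a low reference. Then

$$
\mathbb P(D)=\frac{b_1}{n_1}\int_0^1\prod_{k=2}^K(1-ub_k)\,du\ge\frac{b_1}{N^*}.
$$

On $D$, the pooled rank is one unless $U_k\in[U_1,U_1+\varepsilon]$ for some $k\ge2$. Hence $\mathbb P(R^{\rm pool}=1)\ge b_1/N^*-K\varepsilon$. This is at least $(1-e^{-1})/N^*$ for small $\varepsilon$.

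**Part (b).** If group 1 is a smallest nonempty group, then $\beta_k=1$ for every nonempty group. Hence $N^*=K_+n_1$, and (A.7) attains the bound.

If group 1 is a largest group, symmetrize the $K\times n_1$ array

$$
s_{i,j}=(j-1)K+i. \tag{A.8}
$$

Its $K$ smallest entries are the row minima. The candidate has rank one exactly when it is the minimum of its row and no earlier row's minimum is a reference. The first event has probability $1/n_1$. Given the assignment of rows to groups, the minimum of the row assigned to group $k\ge2$ is a reference with probability $\beta_k$. All these events are independent given the assignment. By (A.1), $\mathbb P(R^{\rm pool}=1)=I/n_1=1/N^*$.

**Part (c).** The ratio is at most one by Theorem 3.1. Fix $0<\rho'<\rho$ and put $z_i=\rho'(1-\beta)^{i-1}$. Let $P_i$ place mass $z_i$ at $i$ and its remaining mass at $K+1$. Assign $P_1,\dots,P_K$ to the groups by a uniform permutation, and draw all entries independently given this assignment.

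Let $D_i$ be the event that group 1 receives $P_i$ and that none of $P_1,\dots,P_{i-1}$ goes to a group in $\mathcal L$. Condition on any assignment in $D_i$ and on the candidate's score being $i$. By the law of large numbers,

$$
\frac{R^{\rm pool}}{n_1}\longrightarrow z_i+\beta\sum_{j<i}z_j=\rho'<\rho
$$

in probability. Consequently,

$$
\liminf\mathbb P(R^{\rm pool}\le\rho n_1)\ge\rho'\sum_{i=1}^K\mathbb P(D_i)(1-\beta)^{i-1}=\rho'\lim I .
$$

The last equality is (A.1), with $\beta_k=1$ on $\mathcal L$ and $\beta_k=\beta$ for the other $k\ge2$. Since $\lim I\ge1/K$, letting $\rho'\uparrow\rho$ proves the claim.

**Part (d).** Taking $a=1$ shows that $\Gamma(\mathbf n)\ge1$. Equal nonzero sizes give $N^*=N$, and hence $\Gamma(\mathbf n)=1$.

Conversely, suppose $\Gamma(\mathbf n)=1$. For every arrangement of $1,\dots,KM$ in a $K\times M$ array, the symmetrization satisfies $\mathbb P(R^{\rm pool}\le r)\le r/N$ for $r\in[N]$. Averaging over all arrangements gives a fully exchangeable array, for which equality holds. So $R^{\rm pool}$ is uniform on $[N]$ for every arrangement.

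Applying this to (A.7) at rank one gives $N=K_+n_1$. If the nonzero sizes were unequal, some group would therefore have $1\le n_k<n_1$. Under (A.7), the event $R^{\rm pool}=n_k+1$ then contains two disjoint events:

- Group 1 is the lowest nonempty group, and the candidate has rank $n_k+1$ within it. This has probability $1/N$.
- Group $k$ is the lowest nonempty group, group 1 is the next, and the candidate is first within group 1. This has positive probability.

This contradicts uniformity. $\blacksquare$

### A.4 Proof of Theorem 3.4

If group 1 is largest, then $R=R^{\rm pool}$ and $\widetilde N=N$. The upper bound follows from Theorem 3.1 and Proposition 3.2.

For sharpness, put $\lambda=\lambda_*$ and fix $0<\rho<a(1+\lambda)\le1$. Take $n_1=n$ and $K-1=\lfloor\lambda n\rfloor$ other groups of size one. Draw $U_1,\dots,U_K$ independently and uniformly from $[0,1]$. Given these variables, each entry in row $k$ independently equals $U_k$ with probability $\rho e^{-\lambda U_k}$, and equals 2 otherwise. This array is hierarchical i.i.d.

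Condition on $U_1=u$ and on the candidate's score being $u$. Then $R^{\rm pool}$ is distributed as

$$
1+\operatorname{Bin}\bigl(n-1,\ \rho e^{-\lambda u}\bigr)+\operatorname{Bin}\Bigl(\lfloor\lambda n\rfloor,\ \frac{\rho(1-e^{-\lambda u})}\lambda\Bigr).
$$

For every $u$, it follows that $R^{\rm pool}/n\to\rho$ in probability. Hence $p^{\rm pool}\to\rho/(1+\lambda)<a$. By dominated convergence,

$$
\liminf_{n\to\infty}\mathbb P(p^{\rm pool}\le a)\ge\int_0^1\rho e^{-\lambda u}\,du=\frac{\rho(1-e^{-\lambda})}\lambda .
$$

Letting $\rho\uparrow a(1+\lambda)$ gives $\kappa a$. Random tie-breaking can only lower the rank, so the conclusion also holds under that convention. $\blacksquare$

## Appendix B. Proofs for Selection and Prediction

### B.1 Proof of Theorem 3.5

Give each null entry of the data array its score $\widehat V$, and give each non-null entry the score $+\infty$. This is the clipping device of Jin and Candès (2023). The resulting array is hierarchically exchangeable.

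Condition on the retained indices, which are independent of the array. Relabel the rows and permute within them, so that the candidate and the retained references occupy the positions in (2). On $\{\theta_t=0\}$, we have $\widehat R_t=R$. Applying Theorem 3.1 and averaging over the retained indices gives

$$
\mathbb E[E_t(1-\theta_t)]=\frac{N_t^*}{r_t}\,\mathbb P(\theta_t=0,\ \widehat R_t\le r_t)\le1 .
$$

The FDR bound now follows by the standard e-BH argument (Wang and Ramdas, 2022; Fischer et al., 2026). By (5),

$$
\max_{t\le T}\operatorname{FDP}(t)\le\alpha\sum_{i=1}^T\gamma_iE_i(1-\theta_i),
$$

and the right side has mean at most $\alpha$. Replacing $N_t^*$ by $\widetilde N_t$ multiplies each $E_t$ by at most $\kappa$, so the same argument gives $\kappa\alpha$.

For sharpness, use the arrays of Appendix A.4 with $a=\alpha$ as the scores of observations that are all null. Take $T=1$, $\gamma_1=1$, unit weights and $r_1=\alpha N$, which is at least one for large $n$. The uncorrected procedure selects the candidate exactly when $p^{\rm pool}\le\alpha$. By Theorem 3.4, its FDR can be arbitrarily close to $\kappa\alpha$. $\blacksquare$

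### B.2 Proof of Proposition 4.1

**Part (a).** Put $r=\lfloor\alpha N^*\rfloor$. Since $1\le\alpha N^*<\widetilde N$, we have $1\le r\le\widetilde N-1$, so $\widehat q$ is well defined.

The event $S_{1,n_1}>\widehat q$ occurs exactly when fewer than $r$ retained references are at least $S_{1,n_1}$. Equivalently, the rank (2) for the array $-S$ is at most $r$. By Theorem 3.1, this has probability at most $r/N^*\le\alpha$.

Without ties, $S_{1,n_1}\le\widehat q$ is equivalent to $R\le\widetilde N-r$. Theorem 3.1 bounds its probability by

$$
\frac{\widetilde N-r}{N^*}\le1-\alpha+\frac{\widetilde N-N^*+1}{N^*}.
$$

**Part (b).** Let $q:\mathbb R^{N-1}\to\mathbb R$ be any function, and put $M=\max_kn_k$. Choose $v_1<\dots<v_{KM}$ recursively so that

$$
v_s>q(d)\qquad\text{for every }d\in\{v_1,\dots,v_{s-1}\}^{N-1}.
$$

This is possible because each step imposes finitely many constraints.

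Take the array (A.7) if group 1 is a smallest nonempty group, and (A.8) otherwise. Replace its entries by $v_1,\dots,v_{KM}$ in reverse order, so that its smallest entry becomes $v_{KM}$, and symmetrize. By the proof of Theorem 3.3(b), the candidate exceeds every reference with probability $1/N^*$. On that event, it also exceeds the value of $q$ at the references. The miscoverage is therefore at least $1/N^*>\alpha$. $\blacksquare$
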